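# The Price of Identification: An $\varepsilon^{-2}$ Barrier for Second-Order Acceleration in Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sum of a nonconvex function with Lipschitz Hessian and either the $\ell_1$ norm or a nonnegativity constraint. Proximal-gradient steps combined with subspace cubic Newton steps are known to need $O(\varepsilon^{-3/2})$ iterations once the support has been identified. We ask whether such a bound can hold when identification is counted. On an explicit problem in $O(\log(1/\varepsilon))$ variables, we show that every method alternating proximal-gradient steps with arbitrary descent steps on the current support needs $\Omega(\varepsilon^{-2}/\log^4(1/\varepsilon))$ iterations. For unrestricted algorithms we prove an exact equivalence. The exponent of $1/\varepsilon$ in the time needed to find an approximate second-order stationary point of a quadratic over the nonnegative orthant is twice the exponent of $T$ in the time needed for general local search with $T$ objective values. If continuous verifiable delay functions exist, the former exponent is $2$, even for first-order points and for the $\ell_1$ norm. In that case no algorithm improves on the exponent of the proximal-gradient method.

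**Keywords** Nonconvex composite optimization · Identification · Subspace Newton methods · Lower bounds · Local search

**Mathematics Subject Classification** 90C26 · 90C60 · 68Q17

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}F(x)=h(x)+g(x),\tag{1}$$
where $h$ is smooth and possibly nonconvex, and $g$ is either $\lambda\|x\|_1$ or the indicator function of $\mathbb R^n_+$. A starting point $x^0$ is given, and the data satisfy the following.

**Assumption 1.**

(i) $h$ is $C^2$, $\|\nabla^2h\|\le L$, and $\nabla^2h$ is $M$-Lipschitz.

(ii) $F(x^0)-\inf F\le\Delta$.

These are the simplest regularizers that produce sparse solutions, and a lower bound for them holds for every larger class. The proximal-gradient method finds a point with $\operatorname{dist}(0,\partial F(x))\le\varepsilon$ in $O(L\Delta\varepsilon^{-2})$ iterations. When $g=0$, cubic regularization [19] lowers the count to $O(\varepsilon^{-3/2})$ with iterations of polynomial cost. Since $F$ is smooth on every sign pattern, it is natural to expect the same gain for (1).

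### 1.1 Related works

Bareilles, Iutzeler and Malick [2] alternate proximal-gradient steps with Newton steps on the identified manifold. Xia and Tao [23] use cubic Newton steps on a thresholded support; see also [24]. For their method, SCN-PG, they prove finite identification without nondegeneracy and an iteration bound $\widehat K+O(\varepsilon^{-3/2})$. The term $\widehat K$ includes the identification time and is not estimated. Estimates are available for strongly convex, nondegenerate problems [20].

Cubic models minimized under the constraints give $O(\varepsilon^{-3/2})$ evaluations of $h$, without counting the cost of the subproblems [5]. Barrier and projected Newton methods have tractable iterations and rates better than $\varepsilon^{-2}$ [12, 21, 25, 26]. Their optimality measures, however, scale or relax the conditions at small coordinates.

Hamaguchi, Marumo and Takeda [13] recently proved $\Omega(\varepsilon^{-2})$ oracle lower bounds for composite problems. In their instances either the feasible set or the Hessian is hidden from the algorithm. Such an argument cannot apply when $g$ is explicit and $h$ is quadratic, because one second-order query then reveals the whole problem.

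Fearnley, Goldberg, Hollender and Savani [10] proved that computing a KKT point of a quadratic program is CLS-complete; see [7, 8] for refinements. This is evidence against running times polynomial in $\log(1/\varepsilon)$, but it does not determine the exponent of $1/\varepsilon$. Hollender and Zampetakis [14] relate local search to unconstrained problems with Lipschitz gradient and determine the query complexity in dimension two.

### 1.2 Motivation and contributions

These results leave open whether second-order steps help before the support is known.

***Can any method, given the full Hessian and an explicit regularizer, solve (1) in time $\operatorname{poly}(n)\,\varepsilon^{-3/2}$, or with any exponent below $2$?***

We prove the following.

- **Identification-based methods cannot.** We construct a problem with $n=O(\log(1/\varepsilon))$ on which they need $\Omega(\varepsilon^{-2}/\log^4(1/\varepsilon))$ iterations, even if every subspace step is an exact global minimization. Identification takes more than $2^{n/2-1}$ iterations although the solution is nondegenerate (Theorem 1 and Corollary 1). In particular, $\widehat K$ can dominate the bound of [23].
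- **For arbitrary algorithms, the question is equivalent to accelerating all of local search.** Approximate second-order stationary points of quadratics over $\mathbb R^n_+$ can be computed with exponent $2c$ in $1/\varepsilon$ exactly when local search with $T$ objective values can be done with exponent $c$ in $T$ (Theorems 2 and 3).
- **Under a published cryptographic assumption, the optimal exponent is $2$.** This holds already for first-order stationarity and for the $\ell_1$ norm (Corollary 2).

The first two results are unconditional. Some assumption is unavoidable in the third, since the exponent is zero if $\mathrm P=\mathrm{NP}$.

Several ideas come from earlier work. The first construction adapts Nesterov's nonsmooth Chebyshev–Rosenbrock function [11], in the spirit of Klee and Minty [16]. The idea that KKT conditions can perform backpropagation through a circuit is from [10], where the weights decay geometrically with depth. Nested, verifiable checkpoints occur in cryptographic hardness proofs [3, 6, 9]. Our contribution to the reduction is a simulation with no exponential loss in depth, and a checkpoint landscape that spends only $\varepsilon^{2-o(1)}$ of the objective gap per simulated step.

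**Organization.** Section 2 fixes notation and relates the two regularizers. Section 3 describes the class of identification-based methods, and Section 4 proves the lower bound for it. Section 5 simulates circuits by quadratics. Section 6 treats arbitrary algorithms, and Section 7 concludes.

## 2 Preliminary

Unlabelled norms are Euclidean or spectral, $x_+$ is the positive part of $x$, and $\mathbf e_k$ is a coordinate vector. For $x\ge0$, the normal cone of the orthant is
$$N(x)=\{-w:\ w\ge0,\ w_ix_i=0\text{ for all }i\}.$$
We write $\operatorname{res}(x)=\operatorname{dist}(0,\partial F(x))$, where $\partial F=\nabla h+\partial g$. The principal submatrix of $\nabla^2h$ indexed by $\mathcal S$ is $\nabla^2_{\mathcal S}h$.

**Definition 1.** A point $x$ is *$\varepsilon$-stationary* if $\operatorname{res}(x)\le\varepsilon$. It is *second-order $\varepsilon$-stationary* if, in addition, $\nabla^2_{\mathcal S}h(x)\succeq-\sqrt\varepsilon\,I$ for $\mathcal S=\operatorname{supp}x$.

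Our hard instances are quadratics over the orthant. The next lemma transfers them to the $\ell_1$ norm.

**Lemma 1.** Let $q$ be a quadratic with $\|\nabla^2q\|\le L_0$, let $x^0\ge0$, and suppose that $\{x\ge0:q(x)\le q(x^0)\}\subseteq[0,R)^n$. Let $\psi$ be the even $C^3$ function that vanishes on $[-R,R]$, has $\psi''(R+Rs)=2L_0(3s^2-2s^3)$ for $s\in[0,1]$, and has $\psi''=2L_0$ beyond $2R$. Put
$$h(x)=q(x)+\sum_i\psi(x_i)-\lambda\sum_ix_i,\qquad F=h+\lambda\|\cdot\|_1 .$$
Then $h$ satisfies Assumption 1(i) with $L=3L_0$ and $M=3L_0/R$. The function $F$ is coercive and semialgebraic, and $F(x^0)=q(x^0)$. Moreover, there is $\lambda_0\ge1$, computable in polynomial time from rational data, such that for $\lambda\ge\lambda_0$ every $y$ with $F(y)\le F(x^0)$ satisfies:

(i) $q(y_+)\le F(y)$;

(ii) if $y$ has a negative entry, then $\operatorname{res}(y)\ge\lambda$;

(iii) if $y\ge0$, then $F(y)=q(y)$, $\partial F(y)\subseteq\nabla q(y)+N(y)$ and $\nabla^2h(y)=\nabla^2q$.

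*Proof.* The values of $L$ and $M$ follow from $0\le\psi''\le2L_0$ and $|\psi'''|\le3L_0/R$. Let $\tilde q=q+\sum_i\psi(x_i)$, so that $F(x)=\tilde q(x)+2\lambda\|x-x_+\|_1$. Since $\psi(t)\ge L_0(|t|-2R)_+^2\ge L_0(\frac34t^2-12R^2)$,
$$\tilde q(x)\ge q(0)-\|\nabla q(0)\|\,\|x\|+\tfrac14L_0\|x\|^2-12nL_0R^2 .$$
Thus $F$ is coercive, and $\{\tilde q\le q(x^0)\}$ lies in a ball about $0$ of explicit radius $\bar R$, independent of $\lambda$. Take $\lambda_0=1+\|\nabla q(0)\|_1+3L_0\bar R$, which bounds $\|\nabla\tilde q\|$ on this ball.

Both $y$ and $y_+$ lie in the ball, so $q(y_+)\le\tilde q(y_+)\le\tilde q(y)+\lambda\|y-y_+\|\le F(y)$. If $y_i<0$, the $i$th entry of every subgradient is $\partial_i\tilde q(y)-2\lambda\le-\lambda$. If $y\ge0$, then $y\in[0,R)^n$ by (i), so $\tilde q=q$ near $y$. This gives (iii). ∎

When $F$ is $q$ plus the indicator of the orthant, (i)–(iii) hold trivially.

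## 3 A Framework for Identification-Based Methods

We describe a method only through the inequalities that its steps satisfy.

> **Algorithm 1** (First-order steps with subspace refinement)
>
> **Input:** $y^0=x^0$ and $\tau\in(0,1]$. For $k=1,2,\dots$:
>
> 1. **(First-order step)** Choose $x^k$ with
> $$F(x^k)\le F(y^{k-1})-\tau\|x^k-y^{k-1}\|^2,\qquad \operatorname{res}(x^k)\le\tau^{-1}\|x^k-y^{k-1}\|.\tag{2}$$
> 2. **(Subspace step)** Choose $y^k$ with
> $$\operatorname{supp}y^k\subseteq\operatorname{supp}x^k,\qquad F(y^k)\le F(x^k).\tag{3}$$

Conditions (2) are those of Attouch, Bolte and Svaiter [1]. A proximal-gradient step of size $\alpha<1/L$ satisfies them with $\tau=\min\{1,(1/\alpha-L)/2,(1/\alpha+L)^{-1}\}$.

Condition (3) allows any number of Newton or cubic Newton steps, any threshold, and any monotone line search. It also allows global minimization of $F$ over the coordinate subspace. Hence Algorithm 1 contains SCN-PG [23] and, for problem (1), the method of [2].

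Summing (2) gives $\tau^3\sum_k\operatorname{res}(x^k)^2\le\Delta$. Every run therefore reaches an $\varepsilon$-stationary point within $\lceil\tau^{-3}\Delta\varepsilon^{-2}\rceil$ iterations. We show next that no choice of subspace step improves this exponent.

## 4 Lower Bound for the Framework

### 4.1 A folded valley

Fix $m\ge2$ and $\tau\in(0,1]$, and set
$$r_i=2^{m-i},\qquad \mu=\frac{\tau^3}{10^4m},\qquad\chi=\frac{\tau^3}{12m^2},\qquad f=\frac{\chi\mu}8 .$$
For $x=(u,v)\in\mathbb R^m\times\mathbb R^m$, let $d_i=u_i-v_i$ for $i\le m$, and let $e_i=d_{i+1}-u_i-v_i+r_{i+1}$ for $1\le i<m$. Define
$$q(x)=\phi(d_1)+E(x),\qquad\phi(t)=\frac f{4r_1}(t-r_1)^2,\qquad E(x)=\frac12\sum_{i<m}e_i^2+\sum_{i\le m}u_iv_i .\tag{4}$$
In the orthant, $E$ vanishes on a polygonal curve along which $d_{i+1}=|d_i|-r_{i+1}$. The term $\phi$ tilts this curve slightly.

The starting point has $(u_1,v_1)=(0,r_1)$ and $(u_i,v_i)=(r_i,0)$ for $i\ge2$. Thus $E(x^0)=0$ and $q(x^0)=\Delta:=fr_1$.

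The gradients of $d_1,e_1,\dots,e_{m-1}$ are mutually orthogonal and have norm at most $2$, so $\|\nabla^2q\|\le5$. On $\{x\ge0:q(x)\le\Delta\}$ we have $d_1\in[-r_1,3r_1]$, and $|\phi'|\le f$ on this interval. This level set is bounded, since bounds on $d_1$, $e_i$ and $u_iv_i$ bound the pairs $(u_i,v_i)$ in turn.

**Lemma 2.** If $x\ge0$ and $\rho\in\nabla q(x)+N(x)$, then
$$|\phi'(d_1)|\le\sqrt{2m}\,\|\rho\|,\qquad E(x)\le6m^2\|\rho\|^2 .$$

*Proof.* Put $e_0=\phi'(d_1)$ and $e_m=0$. Then
$$\partial_{u_i}q=e_{i-1}-e_i+v_i,\qquad\partial_{v_i}q=-e_{i-1}-e_i+u_i .\tag{5}$$
We have $\rho\le\nabla q(x)$, with equality on the support. Suppose $e_{i-1}\ge0$. If $u_i>0$, the first formula gives $e_{i-1}\le e_i+\rho_{u_i}$. If $u_i=0$, the second gives $e_{i-1}\le-e_i-\rho_{v_i}$. For $e_{i-1}<0$, exchange $u_i$ and $v_i$. In all cases
$$|e_{i-1}|\le|e_i|+|\rho_{u_i}|+|\rho_{v_i}| .$$
Hence $|e_i|\le\|\rho\|_1\le\sqrt{2m}\|\rho\|$ for all $i\ge0$.

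If $u_i,v_i>0$, adding the two formulas in (5) gives $u_i+v_i\le3\|\rho\|_1$. Therefore $E(x)\le m(\frac12+\frac94)\|\rho\|_1^2\le6m^2\|\rho\|^2$. ∎

Thus the only stationary point of $q$ on the orthant is its minimizer $\bar x$, with $u_i=r_i$ and $v=0$. It satisfies strict complementarity, because $\partial_{v_i}q(\bar x)=r_i>0$.

The next lemma limits the progress available on one support.

**Lemma 3.** Let $x\ge0$ satisfy $q(x)\le\Delta$, $E(x)\le\mu$ and $\operatorname{dist}(0,\nabla q(x)+N(x))\le1/50$. Suppose that $|d_1(x)-j|\le\frac12$ for an integer $j\in[-r_1,-1]$. Then $u_1=0$ at $x$, and every $y\ge0$ with $\operatorname{supp}y\subseteq\operatorname{supp}x$ satisfies
$$d_1(y)\le j+1+4\sqrt{mE(y)} .$$

*Proof.* At any point of the orthant, put $\kappa_i=e_i+2\min\{u_i,v_i\}$. The definitions and the Cauchy–Schwarz inequality give
$$d_{i+1}=|d_i|-r_{i+1}+\kappa_i,\qquad\sum_{i<m}|\kappa_i|\le4\sqrt{mE}.\tag{6}$$

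Define $D_1(t)=t$ and $D_{i+1}(t)=|D_i(t)|-r_{i+1}$. Let $Z_1=\{0\}$, and for $i\ge2$ let $Z_i$ consist of the odd multiples of $r_i$ in $(-r_1,r_1)$. By induction, $|D_i(t)|=\operatorname{dist}(t,Z_i)$ and $D_i$ changes sign at each of its zeros. The sets $Z_1,\dots,Z_m$ partition the integers in $(-r_1,r_1)$.

Consider an index $i$ with $j\notin Z_i$, which excludes at most one index. Then $D_i$ has a constant sign $\sigma_i$ on $(j-1,j+1)$, and $\sigma_iD_i(d_1(x))\ge\frac12$. Since $4\sqrt{m\mu}\le0.04$, (6) gives $\sigma_id_i(x)\ge0.46$. If $\sigma_i=1$, then (5) gives $\partial_{v_i}q(x)\ge0.46-0.04-f>1/50$, which forces $v_i=0$. If $\sigma_i=-1$, then likewise $u_i=0$. In particular $u_1=0$. Also $\sigma_id_i(y)\ge0$ for each of these indices.

For the excluded index, if there is one, $D_i$ has opposite signs on $(j-1,j)$ and $(j,j+1)$. So on one of these two intervals, the signs $\sigma_i$ of the $D_i$ satisfy $\sigma_id_i(y)\ge0$ for all $i$. If no index is excluded, take $(j,j+1)$. The right endpoint $j'\le j+1$ of the chosen interval belongs to some $Z_l$.

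Let $\widehat D_i$ be the affine function that agrees with $D_i$ on this interval. Then $\widehat D_{i+1}=\sigma_i\widehat D_i-r_{i+1}$ and $\sigma_l\widehat D_l(t)=j'-t$. Since $|d_i(y)|=\sigma_id_i(y)$, (6) gives $|d_l(y)-\widehat D_l(d_1(y))|\le4\sqrt{mE(y)}$. Consequently
$$0\le\sigma_ld_l(y)\le j'-d_1(y)+4\sqrt{mE(y)} .\qquad∎$$

### 4.2 Exponentially slow identification

**Theorem 1.** Let $F$ be the quadratic (4) plus the indicator of the orthant, or its $\ell_1$ version from Lemma 1 with $\lambda>\max\{\lambda_0,r_1,\sqrt{\Delta/\tau^3}\}$. For every run of Algorithm 1 and every $1\le k\le2^{m-1}$,
$$\min\{\operatorname{res}(x^k),\operatorname{res}(y^k)\}>\frac f{5\sqrt m},\qquad\operatorname{supp}\bar x\not\subseteq\operatorname{supp}x^k .$$

*Proof.* All iterates satisfy $0\le F\le\Delta$, by monotonicity and Lemma 1(i). Let $s_k=\|x^k-y^{k-1}\|$. By (2), $\operatorname{res}(x^k)\le\sqrt{\Delta/\tau^3}$, so $x^k\ge0$ by Lemma 1(ii). Define
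$$\mathcal E_k=F(y^k)-\phi(d_1(y^k_+))\ \ge\ E(y^k_+).$$
We prove by induction that, for $0\le k\le r_1=2^{m-1}$,
$$\mathcal E_k\le\mu,\qquad d_1(y^k_+)\le-r_1+k+0.04.\tag{7}$$
This holds for $k=0$. Assume it for $k-1$.

*First-order step.* We have $|d_1(x^k)-d_1(y^{k-1}_+)|\le\sqrt2s_k$. Hence (2) gives $E(x^k)\le\mu+\sqrt2fs_k-\tau s_k^2$. Since $\sqrt2fs_k\le\frac\tau2s_k^2+f^2/\tau$ and $f\le\tau$,
$$E(x^k)+\tfrac\tau2s_k^2\le\mu+f .$$
Therefore $s_k\le\tau/50$ and $\operatorname{res}(x^k)\le1/50$. Lemma 2 gives $\frac\tau2s_k^2\ge\chi E(x^k)$. Using $\chi\mu=8f$, we obtain
$$E(x^k)\le\frac{\mu+f}{1+\chi}\le\mu-3f .$$
Moreover, $-r_1\le d_1(x^k)\le-r_1+k-1+0.07$. An integer $j$ nearest to $d_1(x^k)$ thus lies in $[-r_1,-r_1+k-1]$, and Lemma 3 applies.

*Subspace step.* By (3), convexity of $\phi$, and Lemma 3 with $y=y^k_+$,
$$\mathcal E_k\le E(x^k)+f\big(d_1(y^k_+)-d_1(x^k)\big)_+\le\mu-\tfrac32f+4f\sqrt{m\mathcal E_k}.$$
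If $\mathcal E_k>\mu$, then $4\sqrt{m\mathcal E_k}\le0.04\,\mathcal E_k/\mu$. This would give $\mathcal E_k(1-0.04f/\mu)\le\mu(1-1.5f/\mu)$, a contradiction. So $\mathcal E_k\le\mu$, and Lemma 3 yields $d_1(y^k_+)\le j+1.04$. This proves (7).

For $k\le r_1$, both $x^k$ and $y^k_+$ have $d_1\le0.04$, and hence $|\phi'(d_1)|\ge f/3$. Lemma 2 and Lemma 1(ii)–(iii) give the residual bound. Finally, $u_1=0$ at $x^k$ by Lemma 3, whereas $u_1=r_1$ at $\bar x$. ∎

**Corollary 1.** Fix $\tau\in(0,1]$, $M>0$ and either regularizer. For all sufficiently small $\varepsilon$ there is a problem (1) with $L=\Delta=1$ and $n\le4\log_2(1/\varepsilon)$ on which every run of Algorithm 1 needs at least
$$c(\tau)\,\varepsilon^{-2}/\log^4(1/\varepsilon)$$
iterations to reach an $\varepsilon$-stationary point or to identify the support. Here $c(\tau)>0$.

*Proof.* Build the instance with parameter $\tau/15$. It has $L\le15$. Replace $F$ by $F(\sqrt{\Delta/15}\;\cdot)/\Delta$, for which the curvature bound and the gap both equal $1$. A run with parameter $\tau$ on the new problem is a run with parameter $\tau/15$ on the old one.

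The residual bound becomes $\varepsilon_m$, where $\varepsilon_m^{-2}=375\,mr_1/f=C(\tau)m^42^m$ and $C(\tau)\ge1$. Choose the largest $m$ with $\varepsilon_m\ge\varepsilon$. Enlarging $R$ in Lemma 1 makes the Hessian $M$-Lipschitz. ∎

The $\ell_1$ instance is coercive and semialgebraic, with $h\in C^3$, so it meets the assumptions of [23]. There is no conflict with the local analysis given there, which begins only after these iterations.

## 5 Simulating Circuits by Quadratics

We now remove all restrictions on the method and measure running time in the bit model.

**Definition 2.** An instance of $\mathsf{QP}_1$ or $\mathsf{QP}_2$ consists of a rational quadratic $q$ and rationals $R>0$ and $\varepsilon\in(0,1)$. It is promised that $\|\nabla^2q\|\le1$, $q(0)=0$, $q\ge-1$ on $\mathbb R^n_+$, and $\{x\ge0:q(x)\le0\}\subseteq[0,R)^n$. Problem $\mathsf{QP}_1$ asks for an $\varepsilon$-stationary point of $q$ on $\mathbb R^n_+$. Problem $\mathsf{QP}_2$ asks for a second-order one.

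**Definition 3.** A *circuit* on $z\in\mathbb R^N$ is a list of gates. The value $Y_\gamma$ of gate $\gamma$ is the maximum or the minimum of two *arguments* $\ell_{\gamma1},\ell_{\gamma2}$. Each argument is an affine function of $z$ and of earlier gate values, whose linear part has $\ell_1$ norm at most $1$. The last gate is the output.

For a family of circuits with $G$ gates in total, a *selection* at $z$ assigns to each gate weights $\theta_{\gamma1},\theta_{\gamma2}\ge0$ with sum $1$, such that $\theta_{\gamma e}=0$ whenever $|Y_\gamma-\ell_{\gamma e}|>1/G$. *Selected gradients* are defined by the chain rule
$$\nabla Y_\gamma=\theta_{\gamma1}\nabla\ell_{\gamma1}+\theta_{\gamma2}\nabla\ell_{\gamma2}.$$

Every selected gradient has $\ell_1$ norm at most $1$. For the same reason, errors made at the gates add up but are never amplified.

**Lemma 4.** Let $(C_c)$ be a family of rational circuits on $\mathbb R^N$ with $G$ gates in total. Suppose that all constant terms have modulus at most $A\ge1$ and all outputs are at least $-A$. Give $C_c$ a weight $\omega_c\ge1$ that is a perfect square, and let $W=\max_c\omega_c$. Suppose each $z_k$ is read by some circuit, and let $\omega(k)$ be the largest weight of such a circuit.

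For rational $\eta\in(0,1)$, one can construct in polynomial time an instance as in Definition 2 with
$$n=2N+4G,\qquad\varepsilon=\frac{\eta}{1728\,G^4A\sqrt W},$$
and with the following properties.

(i) Every $\varepsilon$-stationary point yields, by an explicit linear map, a point $z$ at which some selection satisfies
$$\Big|\sum_c\omega_c(\nabla C_c)_k\Big|\le\eta\,\omega(k)\quad\text{for all }k.\tag{8}$$

(ii) If the point is second-order $\varepsilon$-stationary, this selection can be taken to have weights in $\{0,1\}$ at every output gate that is a minimum.

*Proof.* **Construction.** Put $K=12G^2$ and $\xi=\eta/(6G)$. For each gate introduce a free variable $y_\gamma$ and two variables $u_{\gamma1},u_{\gamma2}\ge0$. Let $\sigma_\gamma=1$ for a maximum and $\sigma_\gamma=-1$ for a minimum. Define
$$f_{\gamma e}=K\big(\ell_{\gamma e}(z,y)+\sigma_\gamma u_{\gamma e}-y_\gamma\big),\qquad P_\gamma=\frac{f_{\gamma1}^2+f_{\gamma2}^2}{2K}+2Ku_{\gamma1}u_{\gamma2},$$
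$$Q_c=y_{\mathrm{out}(c)}+\sum_{\gamma\in C_c}P_\gamma,\qquad q_0=\sum_c\omega_cQ_c .$$
We regard $q_0$ as a function on $\mathbb R^n_+$. Each $\sqrt{\omega_c}\,u_{\gamma e}$ is one coordinate. Each $\sqrt{\omega_c}\,y_\gamma$ and each $\sqrt{\omega(k)}\,z_k$ is the difference of two coordinates.

Since $\omega_c\le\omega(k)$ when $C_c$ reads $z_k$, the function $\sqrt{\omega_c}f_{\gamma e}/K$ has gradient of squared norm at most $5$. Each gate therefore contributes at most $12K$ to the Hessian norm, and $\|\nabla^2q_0\|\le L_0:=12KG$.

Let $\delta_\gamma$ be the distance from $y_\gamma$ to the maximum or minimum, as appropriate, of $\ell_{\gamma1}(z,y)$ and $\ell_{\gamma2}(z,y)$. Then
$$\delta_\gamma\le\max_e|f_{\gamma e}|/K+\min_eu_{\gamma e},\qquad|y_\gamma-Y_\gamma(z)|\le\sum_{\gamma'\in C_c}\delta_{\gamma'} .\tag{9}$$
In particular $\delta_\gamma\le3\sqrt{P_\gamma/K}\le P_\gamma+3/K$, so $Q_c\ge C_c(z)-1\ge-A-1$. With $\varrho=A\sqrt W$, it follows that
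$$q_0(0)-\inf_{\mathbb R^n_+}q_0\le WG(KA^2+A+1)\le L_0\varrho^2/4 .$$
Note that $\varepsilon=\xi/(2L_0\varrho)$. The instance is
$$q(x)=\frac{q_0(\varrho x)-q_0(0)}{L_0\varrho^2}+\frac\varepsilon n\sum_ix_i,\qquad R=n/\varepsilon .$$
It satisfies the promises of Definition 2. If $x$ is $\varepsilon$-stationary for $q$, then $\varrho x$ is $\xi$-stationary for $q_0$. We analyze this point.

**The weights.** Since $\omega_c\ge1$, stationarity gives $|\partial Q_c/\partial y_\gamma|\le\xi$. Drop the index $\gamma$ for the moment. Stationarity in $u_1,u_2$ gives numbers $\hat f_e$ and $n_e\ge0$ with $|\hat f_e-f_e|\le\xi$, $n_eu_e=0$, and
$$\sigma\hat f_1=n_1-2Ku_2,\qquad\sigma\hat f_2=n_2-2Ku_1 .\tag{10}$$
Hence $\hat f_1\hat f_2=n_1n_2+4K^2u_1u_2\ge0$. We may thus write $\hat f_e=\theta_e\Pi$, where $\Pi=\hat f_1+\hat f_2$, $\theta_e\ge0$ and $\theta_1+\theta_2=1$. If $\Pi=0$, then $u_1u_2=0$, and we put weight $1$ on an index with $u_e=0$.

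If $\hat f_1\ne0$ and $u_1>0$, then (10) gives successively $n_1=0$, $u_2>0$, $n_2=0$ and $2Ku_1=|\hat f_2|$. By symmetry, in all cases,
$$\theta_e>0\ \Longrightarrow\ 2Ku_e\le|\Pi| .\tag{11}$$

**The chain rule.** Let $C_c$ have $G_c$ gates. Differentiate $Q_c$ along a direction $(\dot z,\dot y)$ with entries in $[-1,1]$, keeping $u$ fixed. The derivative is $\dot y_{\mathrm{out}}+\sum_{\gamma,e}f_{\gamma e}(\dot\ell_{\gamma e}-\dot y_\gamma)$. Replacing $f$ by $\hat f$ changes it by at most $4G_c\xi$. The partial derivatives in $y$ contribute at most $G_c\xi$. Thus
$$\Big|\langle\nabla_zQ_c,\dot z\rangle-\dot y_{\mathrm{out}}-\sum_\gamma\Pi_\gamma\Big(\sum_e\theta_{\gamma e}\dot\ell_{\gamma e}-\dot y_\gamma\Big)\Big|\le5G_c\xi<1 .\tag{12}$$

First fix a gate $\gamma$. Take $\dot z=0$, $\dot y=0$ at earlier gates, and $\dot y_\gamma=1$. At later gates use the rule $\dot y=\sum_e\theta_e\dot\ell_e$. Then (12) gives $|\Pi_\gamma-\dot y_{\mathrm{out}}|<1$. Hence $|\Pi_\gamma|\le2$ at every gate, and $\Pi_\gamma>0$ at the output.

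It follows that $|f_{\gamma e}|\le3$. By (9) and (11), $\delta_\gamma\le4/K$ and $|y_\gamma-Y_\gamma|\le4G/K$. Also $|y_\gamma-\ell_{\gamma e}(z,y)|\le4/K$ when $\theta_{\gamma e}>0$. For such an argument, $|Y_\gamma-\ell_{\gamma e}(z,Y)|\le12G/K=1/G$. So $\theta$ is a selection at $z$.

Next take $\dot z=\mathbf e_k$ and use the rule at every gate. Then (12) gives $|\partial Q_c/\partial z_k-(\nabla C_c)_k|\le5G_c\xi$. Both terms vanish if $C_c$ does not read $z_k$. Stationarity gives $|\sum_c\omega_c\,\partial Q_c/\partial z_k|\le\xi\sqrt{\omega(k)}$. The left side of (8) is therefore at most $(5G+1)\xi\,\omega(k)\le\eta\,\omega(k)$.

**Second-order points.** If both $u_{\gamma1}$ and $u_{\gamma2}$ are positive, the restricted Hessian of $q$ has the principal block
$$\frac K{L_0}\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$
Its least eigenvalue is $-1/(12G)<-\sqrt\varepsilon$. At a second-order point one of the two variables therefore vanishes, say $u_2=0$. For an output gate with $\sigma=-1$, (10) then gives $\theta_1\Pi=-n_1\le0$. Since $\Pi>0$, we get $\theta_1=0$. ∎

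## 6 Complexity for Arbitrary Algorithms

### 6.1 Local search

An instance consists of an integer $T\ge2$, Boolean circuits $\mathsf{Val}$ and $\mathsf{Next}$, and a state $\zeta_0\in\{\pm1\}^p$. A state $\zeta$ is *valid at time* $t\in\{0,\dots,T\}$ if $\mathsf{Val}(t,\zeta)$ is true. The state $\zeta_0$ is valid at time $0$. We write $s$ for the encoding length, with $T$ in binary. Consider three kinds of solutions:

- **(S1)** a state valid at time $T$;
- **(S2)** a time $t<T$ and a state $\zeta$ valid at $t$, such that $\mathsf{Next}(t,\zeta)$ is not valid at $t+1$;
- **(S3)** a time and two distinct states valid at that time.

Problem $\mathsf{LS}$ asks for (S1) or (S2). This is general local search [15] with objective values in $\{0,\dots,T\}$: call a state valid at $t$ if its value is at least $t$, and let $\mathsf{Next}$ return a better neighbor when there is one.

Problem $\mathsf{VL}$ also accepts (S3). It is a total version of the verifiable-line problems of [4, 6]. Iterating $\mathsf{Next}$ solves both problems in time $\operatorname{poly}(s)\,T$.

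### 6.2 An accuracy-preserving reduction

**Theorem 2.** From such an instance one can construct, in time $\operatorname{poly}(s)\,2^{O(\sqrt{\log T})}$, an instance as in Definition 2 with
$$\varepsilon^{-2}\le\operatorname{poly}(s)\,2^{O(\sqrt{\log T})}\,T .$$
Every $\varepsilon$-stationary point yields a solution of $\mathsf{VL}$. Every second-order $\varepsilon$-stationary point yields a solution of $\mathsf{LS}$.

The construction stores $B$ checkpoints at each of $J$ time scales. Each level works on the first missing checkpoint of the level above, so its variables are reused many times.

*Proof.* Let $B=4^{\lceil\sqrt{\log_2T}\rceil}$ and $J=\lceil\log_BT\rceil$. Extend the instance to final time $B^J\le BT$ by setting $\mathsf{Val}(t,\cdot)=\mathsf{Val}(T,\cdot)$ and $\mathsf{Next}(t,\zeta)=\zeta$ for $t\ge T$. Its solutions give solutions of the original instance. Put
$$T_j=B^{J-j},\qquad A_j=8^{J+3-j},\qquad w_j=(16B)^{J+2-j}.$$

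**Boolean gates.** Represent truth values by signs. Implement AND by $\min$, OR by $\max$, NOT by negation, and Boolean constants by $\pm A_0$. If all inputs have modulus at least $a\in(0,A_0]$, then every gate has the correct sign and modulus at least $a$.

Let $\operatorname{clip}_a(y)=\max\{-a,\min\{a,y\}\}$. If $|y|>a+1$, its selected gradient is zero.

**The circuits.** The variables are registers $z^{j,i}\in\mathbb R^p$, for levels $1\le j\le J$ and $1\le i\le B$. Level $j$ has a start time $t_j$ and a start state $a_j$, both represented by Boolean signals. We set $(t_1,a_1)=(0,\zeta_0)$. For each register define its *score*, *flag* and *content* by
$$\nu^{j,i}=\min\Big\{\min_k|z^{j,i}_k|,\ \mathsf{Val}(t_j+iT_j,z^{j,i})\Big\},$$
$$\varphi^{j,i}=\operatorname{clip}_{A_j}(\nu^{j,i}-4A_j),\qquad c^{j,i}_k=\operatorname{clip}_{A_j}\big(\min\{z^{j,i}_k,\ \nu^{j,i}-4A_j\}\big).$$

Let $i_j$ be the least $i<B$ whose flag is false, or $B$ if there is none. A Boolean circuit computes
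$$t_{j+1}=t_j+(i_j-1)T_j,\qquad a_{j+1}=c^{j,i_j-1},\qquad\text{where }c^{j,0}:=a_j .$$
The *candidate* for level $j$ is $b^j=c^{j+1,B}$ if $j<J$. For the last level it is $b^J=\operatorname{clip}_{A_{J+1}}(\mathsf{Next}(t_{J+1},a_{J+1}))$, with the clip applied entrywise.

For each register take two circuits, each with its own copy of the gates on which it depends:
$$H^{j,i}=\min\big\{-A_j,\ \max\{-\nu^{j,i},-7A_j\}\big\}\quad\text{with weight }w_j,$$
$$U^{j,i}=\max_k\big|z^{j,i}_k/128-b^j_k/2\big|\quad\text{with weight }w_{j+2}.$$
The first rewards a valid checkpoint. The second pulls the register weakly toward the candidate.

Besides $H^{j,i}$, the register $z^{j,i}$ is read only by circuits $H^{l,\cdot}$ with $l>j$ and $U^{l,\cdot}$ with $l\ge j-1$. Their total weight is at most
$$2B\sum_{l>j}w_l\le4Bw_{j+1}=w_j/4 .\tag{13}$$

Apply Lemma 4 with $A=A_0$ and $\eta=1/(2^{17}B^2p)$. Here $G\le\operatorname{poly}(s,B)$ and $W=w_1\le16^{J+1}B^2T$. Since $J=O(\sqrt{\log T})$, the construction time and $\varepsilon$ are as claimed.

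Fix an $\varepsilon$-stationary point, with the resulting $z$ and selection. Let $\Gamma^{j,i}$ be the block of $\sum_c\omega_c\nabla C_c$ belonging to register $(j,i)$. By (8),
$$\|\Gamma^{j,i}\|_1\le p\,\eta\,w_j=w_{j+2}/512 .\tag{14}$$

**Step 1: every flag and content is exact.** We show by induction on $j$ that no score at level $j$ lies in $[2A_j,6A_j]$.

When this holds, the clips defining the flags and contents at level $j$ have inputs of modulus greater than $2A_j$. Their outputs therefore equal $\pm A_j$ and have zero selected gradient in every copy. Assuming the claim for earlier levels, the time signals at level $j$ thus have modulus at least $A_{j-1}=8A_j$ and zero selected gradient.

Fix a register $z=z^{j,i}$ with score $\nu$, and let $t=t_j+iT_j$. We use three facts.

(a) If $\nu>0$, then $\operatorname{sign}z$ is valid at $t$. Conversely, if $z$ has no zero entry and $\operatorname{sign}z$ is valid at $t$, then $\nu\ge\min\{\min_k|z_k|,8A_j\}$. This is the property of Boolean gates stated above.

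(b) If $1<\nu\le6A_j$, then $\nabla\nu$ is a convex combination of vectors $\operatorname{sign}(z_k)\mathbf e_k$ with $|z_k|\le6A_j+1$.

To see this, expand the chain rule back to the entries of $z$, the time signals and the constants. Every nonconstant argument on the way is an earlier value or its negative. So $\nabla\nu$ is a convex combination of gradients of signed inputs or constants whose values are within $G\cdot(1/G)=1$ of $\nu$. Time signals and constants are too large in modulus, so only the positive values $|z_k|$ occur.

(c) Suppose $\nu\le6A_j$, and let $\theta$ be the weight of the second argument at the output of $H^{j,i}$. Then $\nabla H^{j,i}=-\theta\nabla\nu$, and $\theta>0$ implies $\nu\ge A_j-1$. Moreover, $\theta\ne1$.

The first two assertions follow from Definition 3. If $\theta=1$, then (b) shows that $\nabla H^{j,i}$ is supported on this register and has $\ell_1$ norm $1$. By (13), $\|\Gamma^{j,i}\|_1\ge\frac34w_j$, contradicting (14).

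A score in $[2A_j,6A_j]$ would force $\theta=1$. This completes the induction.

Call a register *filled* if its score exceeds $6A_j$. Its flag is true exactly in this case, and its content then represents a state valid at $t_j+iT_j$. By induction, $a_j$ is valid at $t_j$ for every $j\le J+1$. Every candidate $b^j$ has entries $\pm A_{j+1}$ and zero selected gradient. Consequently, only $H^{j,i}$ and $U^{j,i}$ contribute to $\Gamma^{j,i}$.

**Step 2: no checkpoint is missing.** We show for $j=J,\dots,1$ that either a solution is found or register $(j,i_j)$ is filled. In the latter case the definition of $i_j$ forces $i_j=B$.

Let $\beta=\operatorname{sign}b^j$ and $t^*=t_j+i_jT_j=t_{j+1}+T_j$. For $j=J$, the state $\beta$ is valid at $t^*$ unless $(t_{J+1},a_{J+1})$ is a solution (S2). For $j<J$, it is valid at $t^*$ because register $(j+1,B)$ is filled.

Suppose that $z=z^{j,i_j}$ is not filled, and put $z^*=64b^j=8A_j\beta$. By (a), $\|z-z^*\|_\infty\ge2A_j$. Thus $U^{j,i_j}=\|z-z^*\|_\infty/128\ge2$. Its selected gradient combines linear pieces whose values are within $1$ of the maximum, so
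$$\langle\nabla U^{j,i_j},z-z^*\rangle\ge U^{j,i_j}-1\ge\|z-z^*\|_\infty/256 .\tag{15}$$

We claim that $\langle\nabla H^{j,i_j},z-z^*\rangle\ge0$, unless a solution (S3) is found. This is clear if the weight $\theta$ in (c) is zero. At a second-order point $\theta$ is always zero, by (c) and Lemma 4(ii), so (S3) is not needed there.

If $\theta>0$, then $\operatorname{sign}z$ is valid at $t^*$ by (c) and (a). Either it differs from $\beta$, giving (S3), or it equals $\beta$. In the second case, (b) expresses $\nabla H^{j,i_j}$ as a nonnegative combination of vectors $-\beta_k\mathbf e_k$ with
$$\langle-\beta_k\mathbf e_k,z-z^*\rangle=8A_j-|z_k|>0 .$$
This proves the claim.

The claim and (15) give $\|\Gamma^{j,i_j}\|_1\ge w_{j+2}/256$, contradicting (14). So the register is filled. If no solution is found earlier, register $(1,B)$ is filled, and its content is a solution (S1).

**Decoding.** By (a), a register is filled exactly when all its entries exceed $6A_j$ in modulus and its sign vector is valid. Decoding therefore needs only comparisons of entries with $0$ and $\pm6A_j$, followed by Boolean evaluations. Apart from a factor $\operatorname{poly}(s,B)$, its cost is quasi-linear in the encoding length of the point. ∎

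### 6.3 The optimal exponent

For $\mathsf{LS}$ and $\mathsf{VL}$, let $\operatorname{ex}(\cdot)$ be the infimum of all $c\ge0$ such that the problem can be solved in time $T^c$ times a polynomial in the encoding length. Define $\operatorname{ex}(\mathsf{QP}_1)$ and $\operatorname{ex}(\mathsf{QP}_2)$ in the same way, with $\varepsilon^{-c}$ in place of $T^c$. Algorithms may be taken deterministic throughout, or randomized with bounded error throughout.

**Theorem 3.**
$$2\operatorname{ex}(\mathsf{VL})\le\operatorname{ex}(\mathsf{QP}_1)\le\operatorname{ex}(\mathsf{QP}_2)=2\operatorname{ex}(\mathsf{LS})\le2 .$$

*Proof.* The instances of Theorem 2 have length $\operatorname{poly}(s)T^{o(1)}$ and $\varepsilon^{-2}\le\operatorname{poly}(s)T^{1+o(1)}$. Hence $2\operatorname{ex}(\mathsf{VL})\le\operatorname{ex}(\mathsf{QP}_1)$ and $2\operatorname{ex}(\mathsf{LS})\le\operatorname{ex}(\mathsf{QP}_2)$. The other two displayed inequalities are immediate. It remains to reduce $\mathsf{QP}_2$ to $\mathsf{LS}$ with $T=O(\varepsilon^{-2})$.

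Take a rational $x\ge0$ with $q(x)\le0$. While the Hessian restricted to the support is not positive semidefinite, compute a direction of negative curvature on that support by symmetric Gaussian elimination. Orient it so that the directional derivative is nonpositive, and follow it until a coordinate vanishes. This must happen because $q$ is bounded below on the orthant.

There are at most $n$ such moves. Up to sign, each direction depends only on the Hessian and the support, so encoding lengths remain polynomial. On the resulting face $q$ is convex, and a minimizer $\hat x$ over that face can be computed in polynomial time [17].

Now $q(\hat x)\le q(x)$, the restricted Hessian at $\hat x$ is positive semidefinite, and $\nabla q(\hat x)$ vanishes on $\operatorname{supp}\hat x$. With $d=(-\nabla q(\hat x))_+$,
$$\operatorname{res}(\hat x)=\|d\|,\qquad q(\hat x+d)\le q(x)-\tfrac12\|d\|^2 .$$

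Choose a dyadic grid in $[0,R)^n$ so fine that rounding down changes $q$ by at most $\varepsilon^2/4$. Its points have polynomial encoding length and serve as states. Let $\zeta_0$ be the origin, and call $x$ valid at $t$ if $q(x)\le-t\varepsilon^2/4$. Let $\mathsf{Next}(t,x)$ be the rounding of $\hat x+d$, and let $T=\lfloor4/\varepsilon^2\rfloor+1$.

No state is valid at time $T$. For a solution (S2) we must have $\|d\|\le\varepsilon$, so $\hat x$ is second-order $\varepsilon$-stationary. ∎

For example, an algorithm for $\mathsf{QP}_2$ with exponent $3/2$ would solve every local search problem with $T$ objective values in time $\operatorname{poly}(s)\,T^{3/4+o(1)}$. The next assumption excludes any such speedup, even for $\mathsf{VL}$.

**Assumption 2** (Verifiable delay). A probabilistic algorithm, given a security parameter $\kappa$, outputs $\mathsf{Val}$, $\mathsf{Next}$ and $\zeta_0$ in time $\operatorname{poly}(\kappa)$. Put $\zeta_{t+1}=\mathsf{Next}(t,\zeta_t)$. For every $T=\kappa^a$, with $a$ a positive integer and $\kappa$ large:

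(i) $\zeta_t$ is valid at $t$ for all $t\le T$;

(ii) no polynomial-time algorithm finds $t\le T$ and a state other than $\zeta_t$ that is valid at $t$, except with negligible probability;

(iii) no algorithm running in time $O(T^c)$ with $c<1$ finds $\zeta_T$, except with negligible probability.

These properties are implied by the existence of a continuous verifiable delay function. Ephraim, Freitag, Komargodski and Pass [9] construct one from the sequential hardness of repeated squaring [22] and the soundness of the Fiat–Shamir transform for constant-round proofs, building on Pietrzak [18].

**Corollary 2.** Under Assumption 2, $\operatorname{ex}(\mathsf{QP}_1)=\operatorname{ex}(\mathsf{QP}_2)=2$. Moreover, consider the $\ell_1$-regularized problems of Lemma 1 with $L=3$ and $M=\Delta=1$. For no $\delta>0$ can an $\varepsilon$-stationary point with $F(x)\le F(x^0)$ always be computed in time $\varepsilon^{-2+\delta}$ times a polynomial in the encoding length.

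*Proof.* Suppose that $\mathsf{VL}$ can be solved in time $\operatorname{poly}(s)T^c$ with $c<1$. For $T=\kappa^a$ and large $a$, this time is $O(T^{c'})$ with $c'<1$. A solution (S1) is either $\zeta_T$ or an incorrect valid state. By (i), a solution (S2) contains an incorrect valid state. In a solution (S3), at least one of the two states is incorrect. Thus (ii) or (iii) fails with constant probability.

Hence $\operatorname{ex}(\mathsf{VL})=1$, and Theorem 3 gives the first assertion. For the second, apply Lemma 1 to an instance of $\mathsf{QP}_1$, enlarging $R$ to at least $3$. By parts (ii) and (iii) of that lemma, the required point solves $\mathsf{QP}_1$. ∎

This also clarifies the known $O(\varepsilon^{-3/2})$ evaluation bounds for constrained problems. Under Assumption 2, a method that reaches $\varepsilon$-stationarity in that many iterations cannot have iterations of cost polynomial in the encoding length.

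## 7 Conclusions

Smoothness on each support gives fast convergence after identification, but it does not improve the global exponent of identification-based methods. They need nearly $\varepsilon^{-2}$ iterations already in logarithmic dimension. For unrestricted algorithms, improving the exponent for second-order points of quadratics is equivalent to accelerating general local search. Improving it for first-order points would break continuous verifiable delay functions.

We have not shown that the first-order and second-order exponents coincide without an assumption. The results also do not cover $\ell_0$ or $\ell_p$ penalties with $p<1$, for which limiting stationarity places no condition on zero coordinates.
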